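# On the Approximation Threshold of the Minimal Revision Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a robot cannot satisfy a specification automaton, the Minimal Revision Problem (MRP) asks for the fewest literals whose deletion makes the task feasible. Kim, Fainekos and Sankaranarayanan gave a Dijkstra-like heuristic for MRP and proved that it has ratio 2 on planar acyclic graphs whose paths merge at one node. We determine how far a guarantee of this kind can be taken.

Let $d$ be the largest number of merge nodes on a simple path of the product graph. On acyclic instances the worst-case ratio of the heuristic is exactly $d+1$. On all instances, ratio $2\lceil (d+1)/c\rceil$ is attainable in polynomial time for each constant $c$. Our main result is that a randomized polynomial-time algorithm with a computable ratio $o(d)$ exists *if and only if* Clique has a randomized fixed-parameter algorithm. The lower bound holds for planar acyclic systems and one-state specifications. It also excludes deterministic algorithms with such a ratio unless $\mathrm{FPT}=\mathrm{W}[1]$. Finally, we give a family of instances with uniformly random state labels and clause signs on which the ratio of the heuristic exceeds $d/10$ with high probability.

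## I. Introduction

A robot that accepts high-level tasks will sometimes be given one that it cannot perform. A useful reply is a similar task that it can perform. In automata theoretic planning, such a task is obtained by deleting literals from the transitions of the specification automaton. The fewer literals are deleted, the more of the original request is kept.

Kim, Fainekos and Sankaranarayanan (2014) studied this question as the Minimal Revision Problem. They showed that it is NP-complete and analyzed a polynomial-time heuristic, AAMRP. Their findings on the heuristic are the following:

1. It has ratio 2 on planar Directed Acyclic Graphs (DAGs) whose paths merge at one node.
2. Its ratio is unbounded on a hand-built graph with many merges.
3. It is nearly optimal on their random benchmarks.

AAMRP keeps one partial revision per node, so it loses information only where paths merge. We show that on a DAG each merge along the optimal plan costs at most one more copy of the optimum. It is natural to hope that a more careful algorithm would make the loss per merge tend to zero.

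In this paper, we identify exactly what that would take. For randomized algorithms and computable guarantees, the loss per merge can be made to vanish precisely when Clique is fixed-parameter tractable. Unless that happens, the linear guarantee of AAMRP has the best possible order, even on planar DAGs.

## II. Problem Formulation

The following scenario shows where the difficulty lies.

**Example 1 (A corridor with forks).** A robot moves along a one-way corridor that splits and rejoins $d$ times. It has been told never to enter certain regions, but each branch crosses some of them. Permission to enter a region is paid for once and can then be reused. Hence, the cheaper branch at the first fork may be the wrong choice, because the regions on the other branch may be needed later. ∎

We call the largest number of merges on a route the *merge depth* of the instance. A formal definition is given in Section III.

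**Problem 1.** As a function of the merge depth $d$, what is the best approximation ratio for MRP that can be achieved in polynomial time?

**Contributions:** We prove that the worst-case ratio of AAMRP on DAG instances is $d+1$ (Theorem 1 and Example 2). We show that the coefficient of $d$ can be reduced to any positive constant, at the price of a larger polynomial running time (Theorem 2). Our main results are a gap construction that is linear in $d$ (Theorem 3) and its converse. Together they give the equivalence with Clique (Theorem 4). The equivalence is between randomized algorithms in general. It also holds between deterministic algorithms when only logarithmically many literals are violated between consecutive merges. Finally, we exhibit a random family on which AAMRP has linear loss (Theorem 5).

## III. Preliminaries

### A. Revisions as lassos

We follow the model of Kim et al. (2014). A system $\mathcal T$ has a finite state set $Q$, an initial state $q_0$, a transition relation $\to$, and a labeling $h:Q\to 2^\Pi$ by atomic propositions. A specification $\mathcal B$ is a Büchi automaton with initial state $s_0$. Its transitions carry guards over $\Pi$ in Disjunctive Normal Form.

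A *revision* is a set of literal occurrences in these guards. It is *valid* if replacing them by $\top$ makes $\mathcal B$ satisfiable on $\mathcal T$. MRP asks for a smallest valid revision, whose size we denote by $\mathrm{OPT}$.

**Definition 1 (Product graph).** For each transition $q\to q'$ and each clause $C$ of the guard from $s$ to $s'$, create an edge $e$ from $(q,s)$ to $(q',s')$. Its label $\Lambda(e)$ is the set of occurrences in $C$ that are false under $h(q')$. The graph $G_{\mathcal A}=(V,E)$ is the part reachable from $v_s=(q_0,s_0)$. A node is *final* if its automaton state is final.

We keep parallel edges where Kim et al. insert dummy nodes. For a walk $W$, let $\Lambda(W)$ be the union of its edge labels, and call $|\Lambda(W)|$ its *cost*. A *lasso* is a walk from $v_s$ to a final node, followed by a nonempty closed walk at that node. A revision is valid exactly when it contains $\Lambda(W)$ for some lasso $W$.

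**Assumption 1.** A lasso exists, and $\mathrm{OPT}\ge 1$.

Let $N$ be the input length plus $|V|+|E|+\sum_e|\Lambda(e)|$, and let $\lambda=\lceil\log_2 N\rceil$. Then $N\ge3$, and $N$ is polynomial in the input length.

### B. Merge depth

**Definition 2 (Merge depth).** A *merge node* is a node entered by at least two edges other than self-loops. The *merge depth* $d$ is the largest number of merge nodes on a simple path of $G_{\mathcal A}$.

**Definition 3 (Links).** A *link* is either a single self-loop, or a walk with between $1$ and $|V|$ edges that uses no self-loop and has no merge node in its interior. A *$c$-walk* is a concatenation of between $1$ and $c$ links.

**Lemma 1.** There are at most $N^2$ links, and they can be listed in polynomial time. In some optimal lasso, the prefix and the closed walk each consist of at most $d+1$ links.

*Proof.* An interior node of a link has exactly one incoming edge other than self-loops. Hence a link is determined by its last edge and its length.

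In an optimal lasso, shorten the prefix to a simple path and the closed walk to a simple cycle through the same final node. This does not increase the cost. The interior of either part is a simple path, so it contains at most $d$ merge nodes. Cut the two parts at these nodes. ∎

We use three classes of instances.

- In a *DAG instance*, the only cycles of $G_{\mathcal A}$ are self-loops at nodes all of whose outgoing edges are self-loops.
- An *avoidance instance* is a DAG instance with the following properties. The specification has one state, which is final, and the guard $\bigwedge_{\pi\in\Pi}\neg\pi$. Each system state carries at most one proposition. Apart from a self-loop at its sink, the system is a two-terminal series-parallel graph, so it is planar.
- An instance is *light* if every link has cost at most $\lambda$.

### C. Parameterized complexity

Clique asks whether an $n$-vertex graph has $k$ pairwise adjacent vertices. A *fixed-parameter* algorithm for it runs in time $f(k)n^{O(1)}$ for a computable $f$. A deterministic one exists if and only if $\mathrm{FPT}=\mathrm W[1]$ (Downey and Fellows, 2013). By taking $k$ copies of the vertex set, we may assume that the graph is $k$-partite with given classes.

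Exponents written $O(1)$ are absolute constants. Randomized algorithms must succeed with probability at least $2/3$. We call $\rho:\mathbb N\to\mathbb N$ *sublinear* if it is computable and $\rho(d)/d\to0$. An algorithm *has ratio* $\rho$ if it returns a valid revision of size at most $\rho(d)\cdot\mathrm{OPT}$.

## IV. Approximation Algorithms for MRP

### A. The ratio of AAMRP

AAMRP stores a set $M[v]$ at each node, starting from $M[v_s]=\emptyset$. It extracts nodes in order of $|M[v]|$. When it extracts $u$, it considers each edge $e=(u,v)$ and replaces $M[v]$ by $M[u]\cup\Lambda(e)$ if that set is smaller. It then searches from each final node $v$, starting with $M[v]$, for a cycle through $v$. The smallest completed set is returned. On a DAG instance, the second search just adds the label of the best self-loop.

Taking a union never shrinks a set, so $M[u]$ does not change after $u$ is extracted. Therefore the first search ends with the following property.

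**(P)** For $v\ne v_s$, the set $M[v]$ is a smallest one among the sets $M[u]\cup\Lambda(e)$, where $e=(u,v)$ and $u\neq v$.

**Theorem 1.** On DAG instances, AAMRP has ratio $d+1$.

*Proof.* An optimal lasso consists of a simple path $v_0,\dots,v_r$ and a self-loop at $v_r$. Let $R$ be its label set, and let $j_i$ be the number of merge nodes among $v_1,\dots,v_i$. We show by induction that
$$|M[v_i]\setminus R|\le j_i\,|R|.$$
This holds for $i=0$. If $v_i$ is not a merge node, then by (P) the set $M[v_i]$ arises from $M[v_{i-1}]$ by adding elements of $R$. If $v_i$ is a merge node, then (P) gives
$$|M[v_i]|\le|M[v_{i-1}]\cup R|\le (j_{i-1}+1)|R|=j_i|R|.$$
The output has size at most $|M[v_r]\cup R|\le(d+1)|R|$. ∎

With a single merge node, this is the factor 2 of Kim et al., and planarity is not needed. Example 2 shows that the bound is exact for every $d$.

### B. Passing several merges at once

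To improve on AAMRP, we optimize over $c$ links at a time. A procedure $\mathrm{Find}(u,v,t)$ is a *$(c,\alpha)$-finder* if it behaves as follows. It returns either nothing or a nonempty walk from $u$ to $v$ of cost at most $\alpha t$. It returns a walk whenever some $c$-walk from $u$ to $v$ has cost at most $t$.

> **Algorithm 1** (Lookahead)
>
> **Inputs:** the graph $G_{\mathcal A}$ and a $(c,\alpha)$-finder.
>
> **Output:** a valid revision.
>
> 1. For each $t=1,\dots,N$, do steps 2 and 3.
> 2. Build a digraph $D_t$ on $V$ with an arc $(u,v)$ whenever $\mathrm{Find}(u,v,t)$ returns a walk. Loops are allowed.
> 3. If $D_t$ has a lasso, find one with the fewest arcs. Replace each arc by its walk and record the result.
> 4. Return the label set of the cheapest recorded lasso.

**Correctness:** Every recorded walk is a lasso of $G_{\mathcal A}$, so its label set is valid.

**Running time:** There are at most $N^3$ calls to Find. The rest is polynomial, since step 3 needs only breadth-first searches from $v_s$ and from the final nodes.

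**Approximation bound:** Consider $t=\mathrm{OPT}$ and the lasso of Lemma 1. Group the links of each of its two parts into at most $\lceil(d+1)/c\rceil$ consecutive $c$-walks. Each has cost at most $t$, so each yields an arc of $D_t$. The lasso chosen in step 3 thus has at most $2\lceil(d+1)/c\rceil$ arcs, and the output has size at most
$$2\alpha\left\lceil\frac{d+1}{c}\right\rceil\mathrm{OPT}. \tag{1}$$
Only the calls with $t=\mathrm{OPT}$ enter this bound.

By Lemma 1, there are at most $2N^{2c}$ $c$-walks. Enumerating them gives a $(c,1)$-finder, which proves the next theorem.

**Theorem 2.** For every integer $c\ge1$, MRP has a deterministic algorithm with ratio $2\lceil(d+1)/c\rceil$ and running time $N^{O(c)}$.

## V. The Limit of Approximation

Theorem 2 improves the coefficient of $d$, but the ratio stays linear. The next result shows why.

**Theorem 3.** Let $\Gamma$ be a $k$-partite graph on $n$ vertices, where $k\ge2$, and let $m\ge1$. In deterministic time $g(k,m)\,n^{O(1)}$, for a computable $g$, one can build a light avoidance instance of merge depth $d=m\binom k2$ such that:

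- if $\Gamma$ has a $k$-clique, then $\mathrm{OPT}\le k$;
- otherwise, $\mathrm{OPT}>d/k^3$.

The proof is in Appendix A. The gap is $d/k^4$, and $d$ can be made arbitrarily large while $k$ and the exponent of $n$ stay fixed.

In the other direction, an algorithm for Clique can replace the enumeration behind Theorem 2. The following lemma is proved in Appendix B.

**Lemma 2.** Suppose that Clique has a randomized fixed-parameter algorithm. Then there are a computable $F$ and a randomized algorithm that, given an instance of MRP and an integer $c\geq 1$, achieves ratio $8\lceil(d+1)/c\rceil$ in time $F(c)N^{O(1)}$. If the algorithm for Clique is deterministic, the same holds deterministically on light instances.

**Theorem 4 (Main theorem).** For randomized algorithms, the following are equivalent.

(a) MRP has a polynomial-time algorithm with a sublinear ratio.

(b) On light avoidance instances, MRP has an algorithm with a sublinear ratio and running time $f(d)N^{O(1)}$, for some computable $f$.

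(c) Clique has a fixed-parameter algorithm.

For deterministic algorithms, the same equivalence holds with (a) restricted to light instances. In particular, unless $\mathrm{FPT}=\mathrm W[1]$, no deterministic polynomial-time algorithm for MRP has a sublinear ratio, even on planar DAG instances.

*Proof.* Clearly (a) implies (b).

Assume (b), with ratio $\rho$. Given $\Gamma$ and $k$, find the least $m\ge1$ for which $d=m\binom k2$ satisfies $\rho(d)\le d/k^4$. Such an $m$ exists and is computable from $k$. Build the instance of Theorem 3 and run the algorithm. Accept if it returns a valid revision of size at most $d/k^3$.

If $\Gamma$ has a $k$-clique, a successful run returns a revision of size at most $k\rho(d)\le d/k^3$. Otherwise, no valid revision is that small. Since $m$ and $d$ depend only on $k$, this is a fixed-parameter algorithm, and (c) follows.

Assume (c), and take $F$ from Lemma 2. Run a fixed program for $F$ on the arguments $1,2,\dots$ in turn, for $N$ steps in total. Let $c(N)$ be the largest $c$ whose computation finishes with $F(c)\le N$, or $1$ if there is none. This function is nondecreasing, unbounded, and computable in time polynomial in $N$.

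With $c=c(N)$, the algorithm of Lemma 2 runs in polynomial time. Since $d\le N$, it has ratio
$$\rho(d)=8\left\lceil\frac{d+1}{c(d)}\right\rceil,$$
which is sublinear. This proves (a). ∎

The same arguments apply to the Minimum Label Path problem. There, each edge has one color, and we seek a path between two given nodes that uses the fewest colors. In a DAG whose longest path has $\ell$ edges, every feasible path is an $\ell$-approximation.

**Corollary 1.** Minimum Label Path on DAGs has a deterministic polynomial-time algorithm with a sublinear ratio $\rho(\ell)$ if and only if $\mathrm{FPT}=\mathrm W[1]$.

*Proof.* For the lower bound, take the graph built in Appendix A and remove its self-loop. Color each edge by the proposition of its head, or by one extra color if the head has none. Then $\ell\le3d$, and the optimum is at most $k+1$ or greater than $d/k^3$. We may assume that $\rho$ is nondecreasing. It now suffices to choose $m$ with $(k+1)\rho(3d)\le d/k^3$.

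For the converse, give the target an unlabeled self-loop and make it the only final node. Use single edges in place of links in Algorithm 1 and Appendix B. Each has cost at most 1, and the optimal path has at most $\ell$ of them. Thus the deterministic argument applies with $\ell$ in place of $d$. ∎

## VI. Examples and Random Instances

We first show that Theorem 1 is exact. The graph is that of the "unbounded approximation" example of Kim et al., with different labels.

**Example 2 (Continuing Example 1).** Take pairwise disjoint sets of propositions $X,Y_1,\dots,Y_d$ with $|X|=a+1$ and $|Y_i|=a$. At fork $i$, one branch has a single state labeled $X$, and the other has a single state labeled $Y_i$. The junctions are unlabeled. After the last junction comes a state labeled $X$ with a self-loop. The one-state specification forbids all propositions.

The merge depth is $d$, and $\mathrm{OPT}=a+1$. By (P), AAMRP selects $Y_i$ at every fork. It therefore deletes $da+a+1$ literals, and its ratio tends to $d+1$ as $a\to\infty$. ∎

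From their benchmarks, Kim et al. concluded that large ratios call for deliberately designed instances. The following distribution, which differs from theirs, shows that linear loss also arises when all labels are random.

Let $|\Pi|=w$ be a multiple of 40. The system is a path $q_0\to\dots\to q_d$ with a self-loop at $q_d$. Its states have independent, uniformly random labels. The specification has one state, which is final. Its guard has $2^{w/2}$ clauses, each containing every proposition with an independent, uniformly random sign. This is a DAG instance of merge depth $d$.

**Theorem 5.** If $1\le d\le2^{w/100}$, then with probability tending to 1 as $w\to\infty$, AAMRP returns a revision of size greater than $(d/10)\,\mathrm{OPT}$ on this instance.

*Proof.* Identify $h(q_i)$ with a point $x_i\in\{0,1\}^w$, and identify each clause with its unique satisfying assignment. The number of literals of a clause $C$ violated by $x_i$ is the Hamming distance $\Delta(C,x_i)$.

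Let $H$ be the binary entropy function. A Hamming ball of integer radius $\gamma w\le w/2$ has between $2^{H(\gamma)w}/(w+1)$ and $2^{H(\gamma)w}$ points. Also, $H(1/10)<0.47$, $H(1/8)>0.54$ and $H(3/8)<0.96$. Union bounds over $1\le i,j\le d$ give the following three facts.

1. Every $x_i$ is at distance greater than $w/10$ from every clause, except with probability at most $d\,2^{w/2}2^{-0.53w}\le2^{-0.02w}$.
2. Every $x_i$ is within distance $w/8$ of some clause, except with probability at most $d\exp(-2^{0.04w}/(w+1))$.
3. We have $\Delta(x_i,x_j)>3w/8$ for all $i\ne j$, except with probability at most $d^2\,2^{-0.04w}\le2^{-0.02w}$.

Assume all three. By (P), step $i$ of AAMRP chooses a clause $C_i$ that needs the fewest additional deletions to admit $x_i$. We claim that the chosen clauses are distinct and that $\Delta(C_i,x_i)\le w/8$.

Suppose that this holds before step $i$. For $j<i$, the triangle inequality gives $\Delta(C_j,x_i)>w/4$. At most $w/8$ literals of $C_j$ have been deleted, so reusing $C_j$ costs more than $w/8$. By fact 2, some clause costs at most $w/8$. Thus $C_i$ is new and $\Delta(C_i,x_i)\le w/8$, as claimed.

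By fact 1, AAMRP deletes more than $dw/10$ literals. Deleting one whole clause is a valid revision, so $\mathrm{OPT}\le w$. ∎

For $d=\lfloor2^{w/100}\rfloor$, the ratio in Theorem 5 is $N^{\Omega(1)}$.

## VII. Related Work

MRP is closely related to Minimum Constraint Removal (Hauser, 2012) and to Minimum Label Path (Hassin, Monnot and Segev, 2007). On series-parallel graphs, it amounts to finding a lightest satisfying assignment of a monotone formula. Dinur and Safra (2004) showed that the latter problem is NP-hard to approximate within $2^{\log^{1-o(1)}n}$. That bound is in terms of instance size and does not determine the dependence on merge depth.

Eiben and Kanj (2017) proved that the colored path problem is W[1]-complete when parameterized by both the number of colors and the path length. Our edge gadgets are of the usual kind for such reductions. In Lemma 2, the number of deleted literals is not bounded by the parameter, so their membership result does not suffice.

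The closest work to Theorem 3 is that of Marx (2013). He creates a gap by running through a perfect hash family and, for each function, guessing the hash values of the solution. Our construction uses this idea. Guruswami, Lin, Ren and Zheng (2026) revisited it and excluded fixed-parameter $n^{o(1)}$-approximations for depth-four monotone circuits unless $\mathrm{FPT}=\mathrm W[2]$. They use $z^{O(1)}\log n$ hash functions to force solutions of size greater than $z$.

In our setting every hash function adds to the merge depth, so a linear lower bound needs a family of size $O_k(z)$. The relevant quantity is essentially the collision number of Karthik and Livni Navon (2021). We obtain such a family from the Wronskian construction of subspace designs by Guruswami and Kopparty (2016). The proof of Lemma 3 is their argument, specialized to our parameters.

For the converse, we sample the literals down to logarithmically many and then pass to a constraint satisfaction problem. Karthik, Lee and Manurangsi (2024) used a similar route for Maximum Coverage. Equivalences between $\mathrm{FPT}=\mathrm W[1]$ and the existence of subexponential-time algorithms appear in arXiv:2612.10657. To our knowledge, the linear threshold in merge depth or path length, and its equivalence with the tractability of Clique, have not been shown before.

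## VIII. Conclusions

The factor 2 known for AAMRP is the first case of the exact bound $d+1$ on DAG instances. Polynomial time suffices to reduce the coefficient of $d$ to any positive constant. A computable ratio $o(d)$ is attainable in randomized polynomial time exactly when Clique has a randomized fixed-parameter algorithm.

Three questions remain open. First, we do not know whether Lemma 2 can be derandomized on instances that are not light. Second, our hard instances have few merge nodes on each path but many in total, so the threshold in terms of the total number is not determined. Third, improving the ratio by a factor $k^4$ is enough to decide $k$-Clique, and we do not know whether the exponent 4 can be lowered to 1.

## Appendix A: Proof of Theorem 3

We need $m$ hash functions with a small range, such that a set must have size proportional to $m$ in order to contain a collision under all of them.

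**Lemma 3.** Given $n,k,m\ge1$, put $D=2km$. In time $g(k,m)n^{O(1)}$, for a computable $g$, one can construct a set $Y$ and functions $\varphi_1,\dots,\varphi_m:\{1,\dots,n\}\to Y$ such that:

1. $|Y|^k\le(4D)^Dn$;
2. for every set $X$ with $1\le|X|\le m$, at most $2k(|X|-1)$ of the functions fail to be injective on $X$.

*Proof.* Let $p_0=\max(D,\lceil n^{1/D}\rceil)$, and choose a prime $p$ with $p_0\le p\le2p_0$. Since $p^D\ge n$, we can assign to the elements $v$ distinct polynomials $f_v\in\mathbb F_p[x]$ of degree less than $D$. The points $1,\dots,m$ are distinct in $\mathbb F_p$. Let $Y$ be the set of polynomials of degree less than $2m$, and define
$$\varphi_\tau(v)=f_v \bmod (x-\tau)^{2m}.$$
Then $|Y|^k=p^D\le(4D)^Dn$.

For the second property, we may assume that $|X|\ge2$. Let $\mathcal F$ be the span of the differences $f_u-f_v$ with $u,v\in X$. Its dimension $r$ satisfies $1\le r\le|X|-1<m$. By Gaussian elimination, $\mathcal F$ has a basis of monic polynomials $g_1,\dots,g_r$ with distinct degrees $\delta_1,\dots,\delta_r<D\le p$. Consider the determinant of formal derivatives
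$$\mathrm{Wr}=\det\big(g_j^{(i)}\big)_{0\le i<r,\ 1\le j\le r}.$$
Its degree is at most $\sum_j\delta_j-\binom r2$. The coefficient at this degree is
$$\det\big(\delta_j(\delta_j-1)\cdots(\delta_j-i+1)\big)_{i,j}=\prod_{j<j'}(\delta_{j'}-\delta_j),$$
because row operations turn the matrix into a Vandermonde matrix. The product is nonzero in $\mathbb F_p$. Thus $\mathrm{Wr}$ is a nonzero polynomial of degree less than $rD$.

Suppose that $\varphi_\tau$ is not injective on $X$. Then $\mathcal F$ contains a nonzero polynomial divisible by $(x-\tau)^{2m}$. Extend it to a basis of $\mathcal F$. Changing the basis multiplies $\mathrm{Wr}$ by a nonzero scalar. In the new basis, one column is divisible by $(x-\tau)^{2m-r+1}$. Hence $\tau$ is a root of $\mathrm{Wr}$ of multiplicity at least $m$. The number of such $\tau$ is at most $rD/m=2kr\le2k(|X|-1)$. ∎

We now build the instance. Let $U_1,\dots,U_k$ be the classes of $\Gamma$, and apply Lemma 3 to its vertex set. There is a proposition $\pi_v$ for each vertex $v$, and a proposition $\beta_\tau$ for each $\tau\in\{1,\dots,m\}$. The specification has one state and forbids all propositions.

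Each gadget has an unlabeled entrance and an unlabeled exit. Series composition identifies the exit of one gadget with the entrance of the next. Parallel composition identifies all entrances, and likewise all exits.

**Edge Gadgets.** Fix $\tau$, a tuple $y\in Y^k$, and indices $i<j$. The gadget $B(\tau,y,i,j)$ consists of the following directed paths in parallel:

- one path for each edge $uv$ of $\Gamma$ with $u\in U_i$, $v\in U_j$, $\varphi_\tau(u)=y_i$ and $\varphi_\tau(v)=y_j$, having two inner states labeled $\{\pi_u\}$ and $\{\pi_v\}$;
- two *bypasses*, each having one inner state labeled $\{\beta_\tau\}$.

**Test Gadgets.** The *track* $(\tau,y)$ is the series composition of $B(\tau,y,i,j)$ over all pairs $i<j$. *Test* $\tau$ is the parallel composition of the tracks $(\tau,y)$ over all $y\in Y^k$.

**Structure.** The system is the series composition of tests $1,\dots,m$. Its entrance is the initial state, and its exit has a self-loop.

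This is an avoidance instance, and $G_{\mathcal A}$ is a copy of the system graph. The optimum is the least number of distinct propositions on a path from the entrance to the exit. Such a path exists because of the bypasses, and each one meets a proposition. So Assumption 1 holds.

There are $m\binom k2|Y|^k$ edge gadgets, each of size $O(n^2)$. By Lemma 3, the construction takes time $g(k,m)n^{O(1)}$ for a computable $g$.

Every edge gadget has at least two branches, so the merge nodes are exactly the exits of edge gadgets. Every path from the entrance to the exit crosses $m\binom k2$ edge gadgets, and every simple path extends to such a path. Thus $d=m\binom k2$. Each link other than the unlabeled self-loop lies inside one branch. It therefore has cost at most 2, and the instance is light.

**Claim 1.** If $\Gamma$ has a $k$-clique, then $\mathrm{OPT}\le k$.

*Proof.* Let the clique be $v_1,\dots,v_k$, with $v_i\in U_i$. In test $\tau$, take the track with $y_i=\varphi_\tau(v_i)$ for all $i$. In its gadget for $i<j$, take the branch of the edge $v_iv_j$. The resulting path meets only $\pi_{v_1},\dots,\pi_{v_k}$. ∎

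**Claim 2.** If $\Gamma$ has no $k$-clique, then $\mathrm{OPT}>m/(2k)$.

*Proof.* Fix a path from the entrance to the exit. Let $X$ be the set of vertices $v$ for which the path meets $\pi_v$. Let $b$ be the number of tests in which it uses a bypass. Its cost is $|X|+b$. If $X$ is empty, then $b=m$ and the bound holds. It also holds if $|X|>m$. So assume that $1\le|X|\le m$.

Consider a test $\tau$ in which no bypass is used, and let $(\tau,y)$ be the chosen track. For each $i<j$, the path selects an edge between $U_i$ and $U_j$. Its ends lie in $X$ and have hash values $y_i$ and $y_j$. If $\varphi_\tau$ were injective on $X$, then for each $i$ all selected ends in $U_i$ would be the same vertex. These $k$ vertices would form a clique. Hence $\varphi_\tau$ is not injective on $X$.

Lemma 3 now gives $m-b\le2k(|X|-1)$. Therefore $m<2k(|X|+b)$. ∎

Finally, $m/(2k)=d/(k^2(k-1))\ge d/k^3$. This completes the proof of Theorem 3. ∎

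## Appendix B: Proof of Lemma 2

We build a finder from the algorithm for Clique. The first step shows that a union of logarithmic size can be counted exactly by a clique whose size does not depend on $N$.

**Lemma 4.** Let $S$ be a set of literal occurrences, let $u,v\in V$, and let $b,c\ge1$ and $0\le\theta\le b\lambda$ be integers. Consider the task of finding a $c$-walk $W$ from $u$ to $v$ with $|\Lambda(W)\cap S|\le\theta$, or reporting that none exists. In time $(bcN)^{O(1)}$, it reduces to $c$ searches for a clique of size $O(bc^2)$.

*Proof.* We may assume that $\theta\le N$. Treat each number $r\le c$ of links separately. For a link $x$, put $A(x)=\Lambda(x)\cap S$, and discard $x$ if $|A(x)|>\theta$. Split each remaining set $A(x)$ into $b$ disjoint ordered blocks $A_1(x),\dots,A_b(x)$ of at most $\lambda$ elements each. Blocks may be empty.

We set up a constraint system. It has variables $x_1,\dots,x_r$ ranging over the remaining links. For $1\le i\le r$, $1\le a\le b$ and $0\le j<i$, it also has a variable $z_{i,a,j}$ ranging over the subsets of $\{1,\dots,\lambda\}$. The constraints are as follows.

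1. The link $x_1$ starts at $u$, the link $x_r$ ends at $v$, and $x_i$ ends where $x_{i+1}$ starts.
2. $z_{i,a,0}=\{1,\dots,|A_a(x_i)|\}$.
3. For $1\le j<i$, the set $z_{i,a,j}$ consists of the positions in $z_{i,a,j-1}$ at which $A_a(x_i)$ has an element outside $A(x_j)$.
4. $\sum_{i,a}|z_{i,a,i-1}|\le\theta$.

By constraints 2 and 3, $z_{i,a,i-1}$ marks the elements of $A_a(x_i)$ that occur in no earlier link. The sum in constraint 4 is therefore $|A(x_1)\cup\dots\cup A(x_r)|$. So the solutions describe exactly the required walks with $r$ links.

Replace constraint 4 by a chain of constraints on running totals, which are new variables with values in $\{0,\dots,\theta\}$. The system now has $K=O(bc^2)$ constraints, each on at most four variables. Every domain has at most $N^2$ values, by Lemma 1 and because $2^\lambda<2N$. Thus each constraint has at most $N^8$ satisfying assignments.

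Form a graph with one vertex for each constraint and each assignment that satisfies it. Join two vertices if they belong to different constraints and agree on their shared variables. The $K$-cliques of this graph correspond to the solutions of the system. ∎

A decision algorithm for Clique also finds a clique: go through the vertices and delete each one whose removal leaves a clique of the required size. Hence the task of Lemma 4 can be solved in time $f(b,c)N^{O(1)}$ for a computable $f$.

If the algorithm for Clique is randomized, we repeat each call and take the majority. In this way, all the calls made by Algorithm 1 are simultaneously correct with probability at least $9/10$, within a time bound of the same form. We also check each returned walk and discard it if it is not a walk from $u$ to $v$ of cost at most $4t$.

**Light instances.** Here every $c$-walk has cost at most $c\lambda$. To answer $\mathrm{Find}(u,v,t)$, apply Lemma 4 with $S$ the set of all occurrences, $b=c$ and $\theta=\min(t,c\lambda)$. This is a $(c,1)$-finder, and it uses no randomness of its own. By (1), the deterministic part of Lemma 2 follows.

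**General instances.** Put $\mu=12c\lambda$ and $b=24c$. If $t\le\mu$, apply Lemma 4 with all occurrences and $\theta=t$. This is again exact.

If $t>\mu$, draw a sample $S$ that contains each occurrence independently with probability $\mu/t$. Use this sample for all pairs $u,v$, and apply Lemma 4 with $\theta=2\mu=b\lambda$.

Fix a $c$-walk $W$, and let $Z=|\Lambda(W)\cap S|$. This is a sum of independent indicator variables, so the Chernoff bounds apply.

- If $W$ has cost at most $t$, then $\mathbb EZ\le\mu$, and $\Pr[Z>2\mu]\le e^{-\mu/3}$.
- If $W$ has cost greater than $4t$, then $\mathbb EZ>4\mu$, and $\Pr[Z\le2\mu]\le e^{-\mathbb EZ/8}\le e^{-\mu/3}$.

We have $e^{-\mu/3}=e^{-4c\lambda}\le N^{-5c}$, and there are at most $2N^{2c}$ $c$-walks. Fix $t=\mathrm{OPT}$. Except with probability $2N^{-3c}\le2/27$, every $c$-walk of cost at most $t$ passes the threshold $\theta$, and every $c$-walk that passes has cost at most $4t$.

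In that event, and if the calls to Clique are correct, all calls to Find with this value of $t$ behave as a $(c,4)$-finder. By (1), Algorithm 1 then has ratio $8\lceil(d+1)/c\rceil$. The total failure probability is at most $2/27+1/10<1/3$, and the running time is $F(c)N^{O(1)}$ for a computable $F$. ∎

## References

I. Dinur and S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 89(5):247–254, 2004.

R. G. Downey and M. R. Fellows. *Fundamentals of Parameterized Complexity*. Springer, 2013.

E. Eiben and I. Kanj. How to navigate through obstacles? arXiv:1712.04043, 2017.

V. Guruswami and S. Kopparty. Explicit subspace designs. *Combinatorica*, 36(2):161–185, 2016.

V. Guruswami, B. Lin, X. Ren and X. Zheng. On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852, 2026.

R. Hassin, J. Monnot and D. Segev. Approximation algorithms and hardness results for labeled connectivity problems. *Journal of Combinatorial Optimization*, 14(4):437–453, 2007.

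K. Hauser. The minimum constraint removal problem with three robotics applications. In *Workshop on the Algorithmic Foundations of Robotics*, 2012.

Karthik C. S., E. Lee and P. Manurangsi. On equivalence of parameterized inapproximability of k-median, k-max-coverage, and 2-CSP. In *International Symposium on Parameterized and Exact Computation*, 2024.

Karthik C. S. and I. Livni Navon. On hardness of approximation of parameterized set cover and label cover: threshold graphs from error correcting codes. In *Symposium on Simplicity in Algorithms*, pages 210–223, 2021.

K. Kim, G. Fainekos and S. Sankaranarayanan. On the minimal revision problem of specification automata. arXiv:1404.2289, 2014.

D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences*, 79(1):144–151, 2013.

*On problems exactly as hard as FPT = W[1].* arXiv:2612.10657, 2026.
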